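# Existence and uniqueness of stick-breaking representations for normalized random measures

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Dirichlet process; Lévy measure; Pitman–Yor process; Poisson process; random probability measure; size-biased order; stick-breaking prior.

*MSC 2020:* Primary 60G57; secondary 60G09, 62E10.

*Abstract:* The Dirichlet process can be built by normalizing the jumps of a subordinator, or by breaking a stick in independent proportions. The author finds all priors that have both constructions, for a nonatomic base measure and proportions in $(0,1)$. The atoms may be listed in any order, and the Lévy measure need only have infinite mass. The Dirichlet process and the normalized stable process are the only examples. For these, and for every Pitman–Yor process, the proportions must have their usual beta laws and the order must be size-biased. Sethuraman's construction is therefore the only one of its kind.

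**Existence et unicité des représentations à bâtons rompus des mesures aléatoires normalisées**

*Résumé :* L'auteur détermine les lois a priori obtenues à la fois en normalisant les sauts d'un subordinateur d'activité infinie et en rompant un bâton selon des proportions indépendantes dans $(0,1)$, pour une mesure de base diffuse et un ordre quelconque des atomes. Seuls le processus de Dirichlet et le processus stable normalisé conviennent. Leur représentation, comme celle de tout processus de Pitman–Yor, est unique.

## 1. INTRODUCTION

Two constructions of the Dirichlet process have each grown into a large family of priors. The first, due to Ferguson (1973), normalizes the jumps of a gamma process. Other subordinators give the homogeneous normalized random measures; see Kingman (1975), Pitman (2003) and Regazzini, Lijoi & Prünster (2003). The second, due to Sethuraman (1994), breaks a stick in independent beta proportions. Other independent proportions give the stick-breaking priors, for which Ishwaran & James (2001) developed truncation bounds and Gibbs samplers.

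Ishwaran & Zarepour (2002) placed the two constructions side by side. They showed that normalized random measures have many sum representations besides the one with decreasing weights. They also noted that these are hard to use, whereas stick-breaking is easy. This raises two questions. Which normalized random measures can be rearranged into a sum with independent sticks? When this can be done, in how many ways? We answer both.

### 1.1. Normalized sums and stick-breaking sums.

Let $\rho$ be a measure on $(0,\infty)$ with infinite mass and $\int(1\wedge x)\,\rho(dx)<\infty$, and put $N(x)=\rho(x,\infty)$. Let $J_1\ge J_2\ge\cdots$ be the points of a Poisson process $X$ with intensity $\rho$, and let $T$ be their sum. Let $Z_k$ be iid with a nonatomic law $H$ on a Polish space, independently of all weights. The normalized random measure is

$$\mathcal P(\cdot)=\sum_{k=1}^\infty p_k\,\delta_{Z_k}(\cdot),\qquad p_k=J_k/T. \tag{1}$$

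A random probability measure is a *stick-breaking prior* if it has the law of

$$\sum_{k=1}^\infty R_{k-1}V_k\,\delta_{Z_k}(\cdot),\qquad R_k=(1-V_1)\cdots(1-V_k),\quad R_0=1, \tag{2}$$

for independent variables $V_k$ in $(0,1)$, called sticks. Their laws are arbitrary.

Much is known when the atoms are required to be in size-biased order. McCloskey (1965) characterized the Dirichlet weights by iid sticks. Perman, Pitman & Yor (1992) computed the size-biased order of (1) and found independent sticks in the gamma and stable cases. Pitman (1996) proved that infinitely many independent size-biased sticks occur only in the two-parameter family of Pitman & Yor (1997). Gnedin, Haulk & Pitman (2010) obtained related characterizations from the first size-biased stick, and Pitman & Tran (2015) treated finite sums. For other normalized measures, Favaro, Lijoi & Prünster (2012) and Favaro et al. (2016) constructed dependent sticks. See also Gil-Leyva, Lijoi, Mena & Prünster (2026) for Markov sticks.

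These results do not decide whether (1) is a stick-breaking prior, because (2) need not be in size-biased order. For example, normalize independent Gamma$(a_k)$ variables with $\sum a_k<\infty$. The resulting prior lies outside the two-parameter family, yet it has independent sticks in every fixed order. For (1), the order could be any randomized function of all the jumps.

### 1.2. Outline and contributions.

Section 2 shows that (1) is a stick-breaking prior only for gamma and stable Lévy measures (Theorem 1). No density, moment or regular variation is assumed. Under further conditions, met by the usual examples, one independent stick already forces this conclusion (Theorem 2). Section 3 shows that Dirichlet and Pitman–Yor processes have exactly one representation (2) (Theorem 3). Size-biased order, which is a hypothesis in the earlier work, thus becomes a conclusion. Section 4 explains the method. Proofs are in the Appendix.

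## 2. NORMALIZED SUMS WITH INDEPENDENT STICKS

THEOREM 1. *Let $\rho$ be any Lévy measure of infinite mass as in Section 1.1, and let $H$ be nonatomic. Then* (1) *is a stick-breaking prior if and only if*

$$\rho(dx)=\alpha x^{-1}e^{-\beta x}\,dx\quad(\alpha,\beta>0)\qquad\text{or}\qquad \rho(dx)=c\,x^{-1-\sigma}\,dx\quad(c>0,\ 0<\sigma<1).$$

Because $H$ is nonatomic, this is a statement about the ranked weights $\mathbf p=(p_1,p_2,\ldots)$. Say that $\mathbf p$ *admits $k$ sticks* if it has the law of the decreasing rearrangement of

$$V_1,\ R_1V_2,\ \ldots,\ R_{k-1}V_k,\ R_kq_1,\ R_kq_2,\ \ldots \tag{3}$$

Here $V_1,\ldots,V_k\in(0,1)$ and the ranked probability vector $\mathbf q$ are mutually independent. We call $\mathbf q$ the *remainder*; nothing is assumed about its law. A stick-breaking prior admits $k$ sticks for every $k$.

### 2.1. A single stick.

Admitting one stick means that some rule selects an atom whose weight is independent of the other weights after renormalization. Consider the condition

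$$\sup_{x>0}\left\{\sqrt{N(x)}-\sqrt{N(2x)}\right\}=\infty. \tag{4}$$

It holds whenever $N(x)/\log^2x$ is unbounded as $x\to0$.

THEOREM 2. *Suppose that the weights of* (1) *admit one stick.*

(a) *If* (4) *holds, then $\rho$ is stable.*

(b) *If $x^{-1}\int_{(0,x]}y\,\rho(dy)\to\alpha\in(0,\infty)$ as $x\to0$, and $\mathrm E\,T^r<\infty$ for some $r>\alpha$, then $\rho$ is a gamma Lévy measure.*

By (a), the normalized inverse Gaussian process admits not even one stick. The same is true of every normalized generalized gamma process other than the Dirichlet and stable ones. Part (b) gives this conclusion for normalized beta processes. We do not know whether one stick suffices for every $\rho$.

## 3. UNIQUENESS OF THE STICK-BREAKING REPRESENTATION

For $0\le\sigma<1$ and $\alpha>-\sigma$, write PD$(\sigma,\alpha)$ for the law of the ranked Pitman–Yor weights. The Dirichlet process has $\sigma=0$, and the normalized stable process has $\alpha=0$.

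THEOREM 3. *Suppose that $\mathbf p\sim\mathrm{PD}(\sigma,\alpha)$ is represented as in* (3). *Then*

$$V_j\sim\mathrm{Beta}(1-\sigma,\alpha+j\sigma)\quad(j\le k),\qquad \mathbf q\sim\mathrm{PD}(\sigma,\alpha+k\sigma),$$

*and the first $k$ weights in* (3) *are successive size-biased picks. In particular, the laws of all sticks in* (2) *are uniquely determined.*

### 3.1. Consequences for truncations.

Ferguson's decreasing weights leave the least possible mass after $k$ terms. One might hope to gain part of this advantage, and keep independence, by changing the laws of the sticks. Theorem 3 rules this out. In every representation (2) of the Dirichlet process, $-\alpha\log R_k$ has the Gamma$(k)$ law, as in Section 3 of Ishwaran & Zarepour (2002).

*Remark.* Uniqueness fails for the finite-dimensional Dirichlet prior with $n\ge2$ atoms. In the natural order its sticks are Beta$(\alpha/n,\alpha(1-j/n))$ for $j<n$. Equation (20) of Ishwaran & Zarepour (2002) gives a second representation, with Beta$(1+\alpha/n,\alpha(1-j/n))$ sticks.

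## 4. IDENTIFYING THE REMAINDER

The difficulty is that the order and the law of $\mathbf q$ are both unknown. We condition on the rare event that $k$ atoms carry almost all the mass, and show that the first $k$ sticks then take exactly those atoms with high probability. By independence, this reveals the unconditional law of $\mathbf q$.

### 4.1. Recovering the total mass.

It is familiar that normalized stable weights determine $T$; see Pitman (2003). Condition (4) is enough for this.

LEMMA 1. *Under* (4) *there is a measurable function $t$ with $t(\mathbf p)=T$ almost surely. Moreover, almost surely, if any one jump is deleted and the others are renormalized, then $t$ returns the sum of the others.*

The next lemma forces a selection rule to be size-biased.

LEMMA 2. *Suppose that Lebesgue measure on $(0,\infty)$ is absolutely continuous with respect to $\rho$ and equivalent to the law of $T$. If $a\ge0$ is measurable and $\sum_ia(J_i,T)=1$ almost surely, then $a(J_i,T)=J_i/T$ for all $i$ almost surely.*

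### 4.2. Conditioning on a gap.

When (4) fails, $T$ may even be independent of $\mathbf p$, so we work with relative sizes. Put $G_k(y)=\mathrm E\,N(yT)^k$.

LEMMA 3. *Suppose that* (4) *fails and that $\mathbf p$ admits $k$ sticks with remainder $\mathbf q$. For bounded measurable $\phi$,*

$$\mathrm E\,\phi(\mathbf q)=\lim_{y\to\infty}\mathrm E\{N(yT)^k\phi(\mathbf p)\}\big/G_k(y).$$

LEMMA 4. *Suppose that* (4) *fails and that $\mathbf p$ admits one stick. Then both of the following indices lie in $(0,\infty]$:*

$$\gamma=\sup\{r:\mathrm E\,T^{-r}<\infty\},\qquad \tau=\sup\{r:N(x)=O(x^{-r})\text{ as }x\to\infty\}.$$

We use Lemma 3 by averaging over $y$. The averaging weights adapt devices of Patterson (1976) and Foss & Korshunov (2007).

### 4.3. Partition probabilities.

For positive integers $e=(e_1,\ldots,e_m)$ with sum $n$, let

$$\pi_e(\mathbf p)=\sum_{i_1,\ldots,i_m\ \mathrm{distinct}}p_{i_1}^{e_1}\cdots p_{i_m}^{e_m}.$$

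This is the probability that a sample from $\mathbf p$ forms a given partition with cell sizes $e$. Put $\psi(u)=\int(1-e^{-ux})\,\rho(dx)$ and $\kappa_j(u)=\int x^je^{-ux}\rho(dx)$. A standard Poisson calculation (Pitman 2003) gives

$$\mathrm E\{T^ne^{-uT}\pi_e(\mathbf p)\}=e^{-\psi(u)}\prod_{i=1}^m\kappa_{e_i}(u). \tag{5}$$

LEMMA 5. *Suppose that $\mathbf p$ admits $k$ sticks and that, for some $\alpha>0$ and every $e$ (possibly empty),*

$$\alpha\,\mathrm E\,\pi_{(e,2)}(\mathbf q)=\mathrm E\,\pi_{(e,1,1)}(\mathbf q). \tag{6}$$

*Then $\rho(dx)=\alpha x^{-1}e^{-\beta x}dx$ for some $\beta>0$.*

## APPENDIX: PROOFS

Write $\Pi$ for the law of $X$. We use the Mecke formula (Last & Penrose 2018, ch. 4): for $\phi\ge0$,

$$\mathrm E\sum_{i_1,\ldots,i_k\ \mathrm{distinct}}\phi\big(J_{i_1},\ldots,J_{i_k},X\setminus\{J_{i_1},\ldots,J_{i_k}\}\big)=\int\mathrm E\,\phi(x_1,\ldots,x_k,X)\,d\rho^k.$$

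The law of $T$ has support $[0,\infty)$. It is absolutely continuous if the absolutely continuous part of $\rho$ is infinite (Sato 1999, Sections 24 and 27).

We construct $X$ and (3) on one space so that their ranked weights agree. Each stick then takes one jump of $X$. Put $W=V_1/(1-V_1)$. When $k$ sticks are in use, fix $c\in(0,1)$ such that $\Pr(c\le W\le1/c)>0$ and $\Pr(V_i\ge c)>0$ for $i\le k$. Constants $C$ may change from line to line.

*Proof of Lemma 1:* For each $n$, choose $x$ for which the difference in (4) is at least $4n^2$. Cut $[x,2x]$ into $n$ intervals with endpoint ratio $2^{1/n}$. One of them, $[a_n,b_n]$, has $\sqrt{N(a_n)}-\sqrt{N(b_n)}\ge4n$. Let $\sqrt{r_n}$ be the midpoint of these two square roots, and let $j_n=\lceil r_n\rceil$. Then

$$N(a_n)-r_n-2\ge n\sqrt{N(a_n)},\qquad r_n-N(b_n)>n\sqrt{N(b_n)}.$$

By Chebyshev's inequality for Poisson counts, both $J_{j_n}$ and $J_{j_n+1}$ lie in $[a_n,b_n]$ with probability at least $1-2/n^2$. Almost surely this holds for all large $n$. After any one deletion, the jump of rank $j_n$ is one of these two. Hence $t(\mathbf p)=\limsup_n a_n/p_{j_n}$ works. □

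*Proof of Lemma 2:* By the Mecke formula, an almost sure property of $X$ survives the addition of finitely many points, for $\rho$-almost all positions. Apply the hypothesis to $X\cup\{x,y\}$ and to $X\cup\{x+y\}$, which have the same sum $s$, and subtract. This gives

$$a(x,s)+a(y,s)=a(x+y,s),\qquad x+y<s, \tag{7}$$

almost everywhere for $\rho(dx)\,dy\,ds$, and so also for $dx\,dy\,ds$.

For almost every $s$, the function $a(\cdot,s)$ is essentially bounded by one. Integrating (7) over a short interval of $y$ shows that it agrees Lebesgue almost everywhere with a continuous function. That function is additive, so it equals $\ell(s)x$ for some $\ell(s)$. Now (7) gives $a(x,s)=\ell(s)x$ for $\rho$-almost every $x$ too. By the Mecke formula, $a(J_i,T)=\ell(T)J_i$ for all $i$ almost surely. Summing gives $\ell(T)=1/T$. □

*Proof of Theorem 3:* By induction it suffices to take $k=1$. We use two facts from Pitman & Yor (1997). First, a size-biased pick from PD$(\sigma,\alpha)$ has law $B=\mathrm{Beta}(1-\sigma,\alpha+\sigma)$ and leaves an independent remainder $\mathbf p^*\sim\mathrm{PD}(\sigma,\alpha+\sigma)$. Second, PD$(\sigma,\alpha)$ and PD$(\sigma,0)$ are equivalent when $\sigma>0$.

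Let $\mathbf p^{(i)}$ be the renormalized weights without $p_i$. The first fact says that

$$\mathrm E\sum_i\phi(p_i,\mathbf p^{(i)})=\int\mathrm E\,\phi(v,\mathbf p^*)\,v^{-1}B(dv). \tag{8}$$

The product law of $(V_1,\mathbf q)$ is bounded by the measure in (8). Hence $\Pr(\mathbf q\in\cdot)\le C\Pr(\mathbf p^*\in\cdot)$, and $V_1$ has a law $h(v)v^{-1}B(dv)$.

By (8), $\Pr(p_1>1-\varepsilon)$ has exact order $\varepsilon^{\alpha+\sigma}$, and likewise $\Pr(q_1>1-\varepsilon)=O(\varepsilon^{\alpha+2\sigma})$. If $p_1>1-\varepsilon$ and the stick takes another atom, then $V_1<\varepsilon$ and $q_1>1-\varepsilon$. By independence this has probability $o(\varepsilon^{\alpha+\sigma})$. Computing $\Pr(p_1>1-\varepsilon,\ \mathbf p^{(1)}\in A)$ in two ways gives

$$\Pr(p_1>1-\varepsilon)\Pr(\mathbf p^*\in A)=\Pr(V_1>1-\varepsilon)\Pr(\mathbf q\in A)+o(\varepsilon^{\alpha+\sigma}).$$

Taking $A$ to be the whole space shows that the first factors are asymptotically equal. So $\mathbf q$ has the law of $\mathbf p^*$.

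Now (8) gives $\mathrm E\,\phi(V_1,\mathbf q)=\mathrm E\sum_ih(p_i)\phi(p_i,\mathbf p^{(i)})$. Thus, given $\mathbf p$, atom $i$ is selected with probability $h(p_i)$, and $\sum_i h(p_i)=1$. Apply Lemma 2 to the gamma or stable Lévy measure with $a(x,s)=h(x/s)$. It gives $h(p_i)=p_i$. □

*Proof of Theorem 2(a):* Let $J^*$ be the jump taken by the stick. Let $X'$ be the other jumps, with sum $T'$ and law $\Pi'$. By Lemma 1, $X'=t(\mathbf q)\mathbf q$ is independent of $W$, and $J^*=WT'$. Consequently $N(y)>0$ for every $y$: if the jumps were bounded, then $T'$, and hence $WT'$, would still be unbounded. By the Mecke formula, the law of $(J^*,X')$ is at most $\rho\otimes\Pi$. In particular $\Pi'\ll\Pi$.

Fix $n$, a set $A$ of configurations with sum at most $n$, and $y>n$. The event that $X$ consists of a member of $A$ and one jump above $y$ has probability $N(y)\Pi(A)$. The part on which that jump is $J^*$ has probability

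$$N(y)\,\mathrm E\{f_y(T');X'\in A\},\qquad f_y(s)=\Pr(sW>y)/N(y).$$

On the other part, $X'$ has a jump above $y$. Whenever $X'$ has such a jump and $W\ge c$, the process $X$ has distinct jumps above $y$ and $cy$. By independence, the other part therefore has probability at most $N(y)N(cy)/\Pr(W\ge c)=o(N(y))$, uniformly in $A$.

It follows that $f_y(T')$ converges in $L^1$ on each event $\{T'\le n\}$. Each $f_y$ is nondecreasing, so $d\Pi/d\Pi'$ exists and is a nondecreasing function of the sum. Since $\Pi'\ll\Pi$ and $T$ has full support,

$$\Pi'=g(T)\,\Pi$$

for a nonincreasing function $g:(0,\infty)\to(0,\infty)$.

Let $\mu_s$ be the law of $sW$. The bound by $\rho\otimes\Pi$ now reads $g(s)\mu_s\le\rho$ for almost every value $s$ of $T$. By weak continuity, $g(n)\mu_s\le\rho$ for all $s<n$. Averages of $\mu_s$ over intervals of $s$ are absolutely continuous. Varying the interval shows that the absolutely continuous part of $\rho$ has a positive density almost everywhere. Letting the interval approach zero shows that this part gives mass at least $g(1)$ to every $(0,\vareps)$, where $\varepsilon>0$, so it is infinite. Hence $T$ has a density. That density is positive almost everywhere, because the Mecke formula allows us to add a Lebesgue-distributed jump.

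Write $g(s)\mu_s(dx)=a(x,x+s)\rho(dx)$. Since $X=X'\cup\{J^*\}$, the Mecke formula gives $\mathrm E\,\phi(X)=\mathrm E\{\phi(X)\sum_ia(J_i,T)\}$ for all $\phi\ge0$. By Lemma 2, $a(x,x+s)=x/(x+s)$ almost everywhere. Therefore, for almost every $s$ and all $v>0$,

$$N(sv)=g(s)\,\mathrm E(1+1/W;\,W>v).$$

By right continuity, $N(sv)/N(s)$ does not depend on $s$. Thus $N/N(1)$ is monotone and multiplicative, and hence equals $x^{-\sigma}$. The standing conditions on $\rho$ give $0<\sigma<1$. □

*Proof of Lemma 3:* The failure of (4) gives, for all $x>0$,

$$\rho[cx,x/c]\le C\big\{1+\sqrt{N(x)}\big\},\qquad N(cx)\le C\{1+N(x)\}. \tag{9}$$

For $y\ge1$, let $E_j$ be the set of probability vectors in which each of the $j$ largest weights exceeds $y$ times the sum of the remaining weights. Call these $j$ weights large and the others small. Put $\Lambda=N(yT)$. By the Mecke formula,

$$\mathrm E\{\phi(\text{renormalized small weights});\ \mathbf p\in E_j\}=\mathrm E\{\Lambda^j\phi(\mathbf p)\}/j!. \tag{10}$$

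In particular $P_j=\Pr(\mathbf p\in E_j)=G_j(y)/j!$ lies in $(0,1]$.

*Step 1: comparing successive gaps.* Let $Q_j$ be the probability that the remainder after one stick lies in $E_j$. According to whether that stick takes a large or a small weight,

$$P_j\le Q_{j-1}+\varepsilon(y)Q_j\quad(j\ge2),\qquad \varepsilon(y)=\Pr(V_1<1/y)\to0. \tag{11}$$

In the other direction, intersect the event defining $Q_j$ with the independent event $\{c\le W\le1/c\}$. The Mecke formula gives

$$Q_j\le\frac C{j!}\,\mathrm E\int_{(yT,\infty)^j}\rho[cs,s/c]\,d\rho^j,\qquad s=T+x_1+\cdots+x_j, \tag{12}$$

where $C$ depends on neither $j$ nor $y$.

By (9), the integrand is at most $C\{1+\min_i\sqrt{N(x_i)}\}$. Under $\rho$ restricted to $(yT,\infty)$ and normalized, $N(x_i)/\Lambda$ is stochastically no larger than a uniform variable. So $\min_iN(x_i)$ has mean at most $\Lambda/(j+1)$. The Cauchy–Schwarz inequality now gives

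$$Q_j\le C\big(P_j+\sqrt{P_jP_{j+1}}\big).$$

With $r_j=P_j/P_{j-1}$, inequality (11) becomes

$$1\le C\big(r_j^{-1}+r_j^{-1/2}\big)+C\varepsilon(y)\big(1+r_{j+1}^{1/2}\big).$$

Choose $L>1$ with $C(L^{-1}+L^{-1/2})\le1/2$. Take $y$ so large that $C\varepsilon(y)(1+L^{1/2})<1/2$. Then $r_j\ge L$ implies $r_{j+1}>L$. Iterating would make the probabilities $P_j$ unbounded. Hence, for all large $y$,

$$G_{j+1}(y)\le(j+1)L\,G_j(y),\qquad j\ge1. \tag{13}$$

*Step 2: the sticks take the large weights.* For $i\le k$, let $B_i$ be the event that $\mathbf p\in E_k$ and stick $i$ is the first to take a small weight. On $B_i$ a large weight remains after stick $i$, so $V_i<1/y$.

Take $y>1/c$ and replace $V_i$ by an independent copy $V_i'$. The modified weights have the law of $\mathbf p$ and are independent of $V_i$. On $B_i\cap\{V_i'\ge c\}$, the earlier weights are unchanged and all later weights shrink by a common factor. Let $d$ be the new sum of the later small weights. The $k$ large weights still exceed $yd$, and the new $i$th weight exceeds $cyd$.

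By the Mecke formula, such a pattern has probability at most $\mathrm E\{\Lambda^kN(cyT)\}$. Thus

$$\Pr(B_i)\Pr(V_i\ge c)\le\Pr(V_i<1/y)\,\mathrm E\{\Lambda^kN(cyT)\}=o\{G_k(y)\},$$

using (9) and (13).

The rest of $\{\mathbf p\in E_k\}$ is the event $\{\min_{i\le k}R_{i-1}V_i>yR_k\}$. It is independent of $\mathbf q$, and on it the renormalized small weights equal $\mathbf q$. The lemma follows from (10). □

*Proof of Lemma 4:* Keep the preceding notation and write $G=G_1$. Let $\xi$ be independent of $T$, with $\Pr(\xi>x)=1\wedge N(x)$. Since $\Lambda\le4L(1\wedge\Lambda)+\Lambda^2/(4L)$, inequality (13) gives

$$G(y)\le8L\Pr(\xi/T>y)\quad\text{for large }y. \tag{14}$$

Suppose the lemma is false. Then $\mathrm E\,\xi^\delta+\mathrm E\,T^{-\delta}=\infty$ for every $\delta>0$. Put $w(y)=\{(y\vee1)\wedge R\}^\delta-1$, with $R=R(\delta)$ chosen so that

$$\mathrm E\,w(\xi)+\mathrm E\,w(1/T)=1.$$

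All limits below are as $\delta\to0$. The measure $dw$ then gives vanishing mass to bounded sets. Since $1+w$ is submultiplicative, $\mathrm E\,w(\xi/T)\le2$. By (14),

$$\limsup\int G\,dw\le16L.$$

Multiplying the argument by a fixed $x$ changes $1+w$ by a factor of at most $e^{\delta|\log x|}$. Hence $\mathrm E\,w(x/T)=\mathrm E\,w(1/T)+o(1)$. Also $N(x)\Pr(x/T>y)\le G(y)$, so $\limsup\mathrm E\,w(1/T)\le16L/N(x)$. As $N(0+)=\infty$, we obtain, for every fixed $x>0$,

$$\mathrm E\,w(x/T)\to0,\qquad \int N(yx)\,dw(y)\ge\mathrm E\,w(\xi/x)\to1. \tag{15}$$

Fatou's lemma and Lemma 3 now show that, for every measurable $A$,

$$\Pr(\mathbf p\in A)\le\liminf\int\mathrm E(\Lambda;\mathbf p\in A)\,dw\le16L\Pr(\mathbf q\in A).$$

Apply this to $A=E_1$ and use (12). It gives $G(y)\le C\,\mathrm E\{\Lambda N(cyT)\}$. Choose $x$ with $CN(cx)\le1/2$, and absorb the contribution of $\{yT\ge x\}$ into the left side. By (9), (13) and the Cauchy–Schwarz inequality, for large $y$,

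$$G(y)\le C\,\mathrm E\{\Lambda(1+\Lambda);\,yT<x\}\le C\{G(y)\Pr(x/T>y)\}^{1/2}.$$

Thus $G(y)\le C\Pr(x/T>y)$, and the first part of (15) gives $\int G\,dw\to0$. The second part and Fatou's lemma give $\liminf\int G\,dw\ge1$, a contradiction. □

*Proof of Lemma 5:* By (6), if $e$ has $m$ entries, each equal to 1 or 2, and sum $n$, then $\mathrm E\,\pi_e(\mathbf q)=\alpha^mv_n$ for a number $v_n$ depending only on $n$.

Divide $\{1,\ldots,4k\}$ into $2k$ pairs. For $z\in\{0,1\}^{2k}$, keep pair $l$ as a cell if $z_l=0$, and split it into two singletons if $z_l=1$. Let $D(z)$ be the unconditional probability of this partition in a sample from $\mathbf p$, divided by $\alpha^m$, where $m$ is its number of cells.

Expand $D(z)$ according to which cells fall on the first $k$ atoms of (3). The other cells fall on $\mathbf q$, and their powers of $\alpha$ cancel. Each term therefore depends only on the at most $k$ cells assigned to sticks. Grouping terms by the pairs involved writes $D$ as a sum of functions of at most $k$ coordinates of $z$. Its alternating sum over all $2k$ coordinates is zero.

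On the other hand, integrate (5) against $u^{4k-1}du/\Gamma(4k)$. This gives

$$0=\sum_z(-1)^{\sum_l z_l}D(z)=\frac1{\Gamma(4k)}\int_0^\infty u^{4k-1}e^{-\psi(u)}\left\{\frac{\kappa_2(u)}\alpha-\frac{\kappa_1(u)^2}{\alpha^2}\right\}^{2k}du.$$

The power is even, so $\alpha\kappa_2=\kappa_1^2$ everywhere. As $\kappa_2=-\kappa_1'$, we get $\kappa_1(u)=\alpha/(u+\beta)$ with $\beta\ge0$. Laplace inversion gives the stated form of $\rho$, and $\beta>0$ because $N$ is finite. □

*Proof of Theorem 1:* The gamma and stable cases have the known representations described in Section 3. Conversely, suppose that $\mathbf p$ admits $k$ sticks for every $k$, with remainders $\mathbf q_k$. If (4) holds, Theorem 2(a) applies.

Assume that (4) fails. Then $N(x)=O(\log^2x)$ at zero, and $\gamma,\tau>0$ by Lemma 4. Hence, for each $k$ and all sufficiently small $\eta>0$,

$$G_k(y)\le Cy^{-\eta},\qquad y>0. \tag{16}$$

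For $0<\delta<b$ and $R>1$, put $\omega(y)=\min(y^{b+\delta},R^{2\delta}y^{b-\delta})$. Then

$$s^be^{-\delta|\log s|}\le\omega(sy)/\omega(y)\le s^be^{\delta|\log s|}. \tag{17}$$

Write $S(\mathbf p)=\sum_ip_i^2$.

*Step 1: if $\gamma=\infty$, then $\mathrm E\,S(\mathbf q_k)\le1/(1+k\tau)$.* Fix $r>0$. Under the probability density proportional to $u^{r-1}e^{-\psi(u)}$, formula (5) shows that $u\kappa_1(u)$ has mean $r$ and second moment

$$r(r+1)\,\mathrm E[T^{-r}\{1-S(\mathbf p)\}]\big/\mathrm E\,T^{-r}.$$

Its variance is nonnegative, so

$$\mathrm E\{T^{-r}S(\mathbf p)\}\big/\mathrm E\,T^{-r}\le1/(1+r). \tag{18}$$

If $\tau=\infty$, average the ratio in Lemma 3, with $\phi=S$, against the density proportional to $y^{r-1}G_k(y)$. The average is exactly the left side of (18). Since $G_k>0$, the averaging law escapes to infinity as $r\to\infty$. Thus $\mathrm E\,S(\mathbf q_k)=0$.

If $\tau<\infty$, take $b=k\tau$. The integral $I_R=\int\omega(t)N(t)^k\,dt/t$ is finite. It tends to infinity with $R$, since otherwise monotonicity would give $N(t)^k=O(t^{-b-\delta})$. By (17),

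$$g_R(s)=I_R^{-1}\int\omega(y)N(ys)^k\,dy/y$$

lies between $s^{-b}e^{-\delta|\log s|}$ and $s^{-b}e^{\delta|\log s|}$.

The measure $\omega(y)G_k(y)\,dy/y$ has total mass $I_R\,\mathrm E\,g_R(T)\to\infty$. Its mass on bounded sets stays bounded, by (16). Averaging Lemma 3 against it gives

$$\mathrm E\,S(\mathbf q_k)=\lim_{R\to\infty}\frac{\mathrm E\{g_R(T)S(\mathbf p)\}}{\mathrm E\,g_R(T)}\le\frac{\mathrm E\{T^{-b}e^{\delta|\log T|}S(\mathbf p)\}}{\mathrm E\{T^{-b}e^{-\delta|\log T|}\}}.$$

Let $\delta\to0$ by dominated convergence, and apply (18).

*Step 2: $\gamma$ is finite.* Put $Y(t)=t^{-1}\sum_{J_i\le t}J_i$ and $M(t)=\mathrm E\,Y(t)$. Then $\mathrm E\,Y(t)^2\le M(t)+M(t)^2$. Since (4) fails, summing over dyadic intervals below $t$ gives $M(t)\le C\{1+\sqrt{N(t)}\}$.

For large $k$ we can also choose $x_k$ with $2k\le N(x_k)\le3k$. Put $t_i=2^ix_k/k$ for $i\ge0$. Then $N(t_0)=O(k)$, and

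$$\sup_iM(t_i)=O(k^{1/2}),\qquad\sum_iM(t_i)\le2\{N(t_0)+M(t_0)\}=O(k).$$

Hence $\sum_i\Pr\{Y(t_i)>k^{4/5}\}=O(k^{3/2-8/5})\to0$. With probability tending to one, therefore, $Y(t)\le2k^{4/5}$ for all $t\ge t_0$, and more than $k$ jumps exceed $x_k$.

On this event, delete any $k$ jumps and let $T'\ge x_k$ be the remaining sum. For large $k$, the level $t=T'/(4k^{4/5})$ is at least $t_0$. Jumps not exceeding $t$ contribute at most $T'/2$. Thus

$$S(\mathbf q_k)\ge t/(2T')=k^{-4/5}/8.$$

For large $k$ this contradicts the bound in Step 1. So $\gamma<\infty$.

*Step 3: the remainders stabilize.* Take $b=\gamma$ in the definition of $\omega$. Choose $\delta_j\downarrow0$ with $\delta_j<\gamma\wedge1$, and then $R_j$, so that the resulting weights satisfy $m_j=\mathrm E\,\omega_j(1/T)\to\infty$. Each $m_j$ is finite. Let $\mathrm E_j$ denote expectation after tilting by $\omega_j(1/T)/m_j$.

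Fix $k_0$ with $k_0\tau>\gamma$. Let $K(t)$ be either $N(t)^k$ with $k\ge k_0$, or $t^ne^{-t}$ with $n\ge0$. For bounded $\phi$, (17) and Fubini's theorem give

$$\int\left|\frac{\omega_j(y)}{m_j}\mathrm E\{K(yT)\phi(\mathbf p)\}-\mathrm E_j\{(yT)^\gamma K(yT)\phi(\mathbf p)\}\right|\frac{dy}y
\le\|\phi\|_\infty\int t^\gamma K(t)\big(e^{\delta_j|\log t|}-1\big)\frac{dt}t\to0. \tag{19}$$

In particular, $m_j^{-1}\int\omega_jG_k\,dy/y$ stays bounded. Bounded ranges of $y$ contribute $O(1/m_j)$ to it, by (16). So if $\mathrm E\,\phi(\mathbf q_k)=0$, Lemma 3 and (19) imply

$$\int\left|\mathrm E_j\{f(yT)\phi(\mathbf p)\}\right|\,dy/y\to0 \tag{20}$$

for $f(t)=t^\gamma N(t)^k$.

Dropping the absolute value gives $\mathrm E_j\phi(\mathbf p)\to0$. By centering, $\mathrm E_j\phi(\mathbf p)\to\mathrm E\,\phi(\mathbf q_k)$ for every bounded $\phi$. Hence all $\mathbf q_k$ with $k\ge k_0$ have the same law. Write $\mathbf q=\mathbf q_{k_0}$, and define $\alpha>0$ by $\mathrm E\,S(\mathbf q)=1/(1+\alpha)$.

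*Step 4: changing the kernel.* Fix $\phi=(1+\alpha)S-1$. The complex functions $f\in L^1(dt/t)$ that satisfy (20) form a closed, dilation-invariant subspace. It contains $t^\gamma N(t)^k$ for every $k\ge k_0$.

The Fourier transforms of these functions, in the variable $\log t$, have no common zero. To see this, suppose that $\operatorname{Re}z=\gamma$ and $\int t^{z-1}N(t)^k\,dt=0$ for all $k\ge k_0$. We use Hardy's classical argument for moment uniqueness. Since $\sqrt{N(t)}=O(|\log t|)$ at zero, the function

$$v\longmapsto\int\cos\big\{v\sqrt{N(t)}\big\}\,t^{z-1}N(t)^{k_0}\,dt$$

is analytic in a strip about the real axis. All its Taylor coefficients at zero vanish, so it vanishes identically. By uniqueness of cosine transforms, the image of $t^{z-1}N(t)^{k_0}dt$ under $N$ is zero. Consequently $\int_{\{N>1\}}t^{z-1}dt=0$. But $\{N>1\}$ is an interval with endpoints $0$ and $t_*\in(0,\infty)$, so this integral equals $t_*^z/z\ne0$.

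Wiener's theorem states that a closed translation-invariant subspace of $L^1(\mathbb R)$ whose Fourier transforms have no common zero is the whole space (Rudin 1991, Theorem 9.4). So (20) holds for $f(t)=t^{\gamma+2}e^{-t}$. Put

$$\lambda_j(du)=m_j^{-1}\omega_j(u)e^{-\psi(u)}\,du/u,\qquad\Delta(u)=u^2\{\alpha\kappa_2(u)-\kappa_1(u)^2\}.$$

Since $\phi=\alpha\pi_{(2)}-\pi_{(1,1)}$, formulas (5) and (19) give

$$\int|\Delta|\,d\lambda_j\to0. \tag{21}$$

*Step 5: conclusion.* For $e$ with sum $n$, let $A_e(u)=u^n\prod_i\kappa_{e_i}(u)$. By (5), (19) and Step 3,

$$\int A_e\,d\lambda_j\to\Gamma(n+\gamma)\,\mathrm E\,\pi_e(\mathbf q). \tag{22}$$

The function $|\Delta|A_e^2$ is bounded by a linear combination of two such products, so its integrals stay bounded. By (21) and the Cauchy–Schwarz inequality, $\int\Delta A_e\,d\lambda_j\to0$. Together with (22), this is (6). Lemma 5 shows that $\rho$ is a gamma Lévy measure. □

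*Proof of Theorem 2(b):* The hypothesis makes $\rho(x,2x]$ bounded, so (4) fails. Integration by parts gives $u\kappa_1(u)\to\alpha$ and $u^2\kappa_2(u)\to\alpha$ as $u\to\infty$. Thus $\psi(u)\sim\alpha\log u$ and $\gamma=\alpha$. The moment condition gives $\tau>\gamma$.

The argument of Step 3 therefore applies with $k=k_0=1$, and shows that $\mathrm E_j\phi(\mathbf p)\to\mathrm E\,\phi(\mathbf q)$. Define $\Delta$ using the $\alpha$ of the hypothesis. It is bounded and tends to zero at infinity. The measures $\lambda_j$ have bounded total mass and give vanishing mass to bounded sets. Hence (21) holds without Step 4, and Step 5 completes the proof. □
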